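# Stable Extrinsic Kernel Models over Exponentially Attracting Sets from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel approximation of the Koopman operator built from one trajectory can be accurate on the limiting set $\Omega$ and still be unstable when it is iterated as a model of the dynamics. This paper shows that an average of normalized Matérn interpolants over $N$ dyadic length scales inherits exponential stability from the unknown system, whatever the geometry of $\Omega$. The system is a smooth local diffeomorphism of an unknown submanifold of $\mathbb R^p$, the samples are noise-free and lie in the compact set $\Omega$, and the kernel has smoothness $\nu>2$. Suppose that $N$ is large and the fill distance $h$ is a small multiple of $2^{-N}$. If $\Omega$ attracts exponentially, then every model orbit that starts near $\Omega$ approaches an $O(h)$ neighborhood of it exponentially fast. For every mixing hyperbolic attractor, the shift on the model's two-sided orbits near $\Omega$ is conjugate to the true dynamics, and almost every nearby orbit reproduces the SRB averages of Lipschitz observables up to $O((2^Nh)^{1/4})$. No derivative data and no samples off the attractor are used.

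## I. INTRODUCTION

Kernel approximations of the Koopman operator $U_fg=g\circ f$ now have a well-developed theory of one-step errors. Paruchuri et al. [1] bound the error by powers of the fill distance when a trajectory is dense in a smooth manifold. Uniform bounds over Euclidean domains are given in [2], and bounds in delay coordinates in [3]. As [1] points out, the limiting set is seldom known, so in practice the kernel must be extrinsic. That paper also notes that the approximation is often wanted as a model whose own dynamics resemble the true ones.

One-step bounds do not provide such a model. After a single step the prediction generally lies off $\Omega$, and its fate then depends on derivatives that the data need not determine. This is the source of spurious Lyapunov exponents [4], and it persists with infinitely many samples.

The closest earlier results avoid this difficulty in different ways. Berry and Das [5] bound the instability of the best extension of the data off the attractor, and remark that a learned extension has no such guarantee. Hart, Hook and Dawes [6] prove the existence of an echo state network that reproduces a structurally stable system, but not that training finds it. Park, Yang and Chandramoorthy [7] obtain correct statistics by assuming that the Jacobian is learned and that shadowing orbits are typical. Bold et al. [8] transfer the stability of an equilibrium to a kernel model, using data that fill an open domain. The numerical studies [9], [10] show that the design of a model strongly affects its long-term behavior. To our knowledge, no published result shows that a kernel interpolant of on-attractor data reproduces a general hyperbolic attractor.

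The obstacle is geometric. The directions in which $\Omega$ determines $Df$ vary with the point and with the resolution, and their number can jump even on a hyperbolic attractor (Section IV). To leading order, a normalized interpolant replaces $Df$ by $Df\cdot A$, where the matrix $A$ depends on the local shape of the samples. Although $A$ is bounded, a bounded distortion inserted at every step can overturn an exponential contraction. The main observation of this paper is that, after averaging over length scales, the distortion is incurred only about $\log k$ times in $k$ steps.

### A. Summary of New Results

#### 1) The Problem Setup and Formulation

The following assumptions hold throughout. The set $\Omega$ is a compact subset of a $C^\infty$ embedded submanifold $M\subseteq\mathbb R^p$, which may be an open set. The map $f$ is a $C^\infty$ local diffeomorphism from a neighborhood of $\Omega$ in $M$ into $M$, and $f(\Omega)\subseteq\Omega$. Local invertibility takes the place of the pullback assumption in [1]. None of $M$, $\Omega$, $f$ is known. The data are
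$$\Omega_n=\{\xi_1,\dots,\xi_n\}\subseteq\Omega,\qquad \xi_{i+1}=f(\xi_i).$$
For the analysis, we extend $f$ to a smooth, compactly supported map of $\mathbb R^p$ that equals $f\circ\pi$ near $\Omega$, where $\pi$ is the normal projection onto $M$.

Let $P_{Z,\ell}$ denote interpolation on a finite set $Z$ by the Matérn kernel of smoothness $\nu>2$ and length scale $\ell$. This includes the kernel with $\nu=5/2$ used in [1]. The normalized interpolant, introduced in [11], is
$$Q_{Z,\ell}\,g=\frac{P_{Z,\ell}\,g}{P_{Z,\ell}\,1}.$$
For $n>2N$ we define a data-dependent Koopman approximation and the model that it generates:
$$\mathfrak U g=\frac1N\sum_{j=1}^N Q_{\Omega_{n-j},\,2^{-j}}\,(U_fg),\qquad F=\mathfrak U\,\mathrm{id}.\tag{1}$$
The model is computed from $\Omega_n$ using $N$ Gram matrices. Each finer scale omits one more sample from the end of the trajectory, so that $f$ maps the centers of each scale into those of the next coarser one. The scales are averaged, in contrast to the residual corrections of multilevel interpolation [12].

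We write $d(z)=\operatorname{dist}(z,\Omega)$ and $\Omega(\delta)=\{z\in\mathbb R^p: d(z)\le\delta\}$. The number $h>0$ is the fill distance $\sup_{x\in\Omega}\operatorname{dist}(x,\Omega_{n-2N})$, or any upper bound for it. Constants depend only on $f,M,\Omega,\nu,p$ and on their subscripts. In particular they are independent of $n$ and $\xi_1$, and of $N$ unless indicated.

#### 2) Jacobians of the Model

Theorem 1 needs no further hypothesis. Along the samples it identifies $DF^k$, up to $O_k(1/N)$, with the expectation of a random matrix product. This product is the true Jacobian $Df^k$, interrupted only at the record times of a random sequence of scales. The interruptions cost a power of $k$ and so do not increase exponential growth rates.

#### 3) Exponentially Attracting Sets

We call $\Omega$ *exponentially attracting* if there are $K\ge1$ and $\theta\in(0,1)$ with
$$d(f^kz)\le K\theta^k d(z)\tag{2}$$
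for all $k\ge0$ and all $z\in M$ near $\Omega$. This holds trivially in the manifold setting $\Omega=M$ of [1], and it holds for every hyperbolic attractor. Under (2), Theorem 2 gives $N_0$, $c$, $C$ and $\vartheta<1$ such that
$$d(F^kz)\le C\big(\vartheta^kd(z)+h\big)\qquad\text{for all }k\ge0$$
whenever $N\ge N_0$ and $h,d(z)\le c2^{-N}$. A nearest-neighbor forecast also stays near $\Omega$, but it is discontinuous and all its orbits are eventually periodic. The model $F$ is $C^2$ near $\Omega$, and on a manifold it retains the order $h^\nu$ for fixed $N$ (Corollary 1).

#### 4) Hyperbolic Attractors

Under conditions of the same form on $N$ and $h$, Theorem 3 shows that $F$ recovers both the orbit structure and the statistics of any mixing hyperbolic attractor. The attractor may be fractal, may lie in a submanifold, and may have singular points. Since $F$ need not be invertible, conjugacy is stated for the space of two-sided orbits, as is usual for endomorphisms [13].

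## II. CONSTRUCTIONS IN RKH SPACES

This section derives three estimates for interpolation on arbitrary finite sets, with no separation or density condition. It then recalls the facts about hyperbolic attractors that are needed later.

### A. The Native Space and Its Local Norms

Let $\tau=\nu+p/2$, and let $\Phi$ have Fourier transform $(1+|\omega|^2)^{-\tau}$. The kernel at scale $\ell$ is $\Phi((x-y)/\ell)$. For $\ell=1$ its native space is $H=W^{\tau,2}(\mathbb R^p)$. Up to a constant factor, the inner product is
$$(u,v)=\langle \sigma(D)u,v\rangle_{L^2},\qquad \sigma(\omega)=(1+|\omega|^2)^\tau.$$
For a small $a\in(0,1]$, fixed in Lemma 1, put
$$\rho(s)=(1+a^2|s|^2)^{p+1},\qquad \|g\|_{x,\ell}=\|g(x+\ell\,\cdot)/\rho\|_H .$$
Since $\nu>2$, the Sobolev embedding theorem gives
$$\ell^i|D^ig(z)|\le C\|g\|_{x,\ell}\qquad(|z-x|\le\ell,\ i=0,1,2).\tag{3}$$
The first lemma adapts the weight conjugation argument of Combes and Thomas [14].

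**Lemma 1.** *There is a choice of $a$, depending only on $\nu$ and $p$, such that*
$$\|P_{Z,\ell}\,g\|_{x,\ell}\le2\|g\|_{x,\ell}$$
*for every finite $Z\subset\mathbb R^p$, every $x\in\mathbb R^p$, every $\ell>0$, and every $g$ with $\|g\|_{x,\ell}<\infty$.*

*Proof.* By translation and scaling, take $x=0$ and $\ell=1$. Because $\rho$ is a polynomial, the Leibniz formula
$$\sigma(D)(\rho u)=\sum_\alpha\frac{(-i)^{|\alpha|}}{\alpha!}\,(\partial^\alpha\rho)\,(\partial^\alpha\sigma)(D)u$$
is a finite sum. We have $|\partial^\alpha\sigma|\le C_\alpha\sigma$. For $\alpha\neq0$, the function $\partial^\alpha\rho/\rho$ and each of its derivatives are $O(a)$ uniformly, so multiplication by it has norm $O(a)$ on $H$. Hence, for small $a$,
$$|(\rho u,v/\rho)-(u,v)|\le\tfrac12\|u\|_H\|v\|_H .$$
This holds for Schwartz functions, and by density whenever $\rho u\in H$ and $v\in H$.

Take $u=P_{Z,1}g/\rho$ and $v=(g-P_{Z,1}g)/\rho$. Then $\rho u$ is a combination of kernel sections centered in $Z$, and $v/\rho$ vanishes on $Z$. Thus $(\rho u,v/\rho)=0$, and
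$$\|g/\rho\|_H^2=\|u+v\|_H^2\ge\|u\|_H^2+\|v\|_H^2-\|u\|_H\|v\|_H\ge\tfrac34\|u\|_H^2.\qquad\blacksquare$$

### B. Normalized Interpolation

Put $R_{Z,\ell}=Q_{Z,\ell}\,\mathrm{id}$, and for $x\in Z$ define the $p\times p$ matrix
$$A_{Z,\ell}(x)=DR_{Z,\ell}(x).$$

**Lemma 2.** *There are $c_0\in(0,1]$ and $C_0,C\ge1$, depending only on $\nu$ and $p$, with the following property. Let $Z$ be finite, $x\in Z$, $\ell\le1$ and $g\in H$. On the closed ball $B(x,c_0\ell)$ we have $P_{Z,\ell}1\ge\frac12$ and*
$$|DR_{Z,\ell}|+\ell|D^2R_{Z,\ell}|\le C_0,\qquad |DQ_{Z,\ell}\,g|+\ell|D^2Q_{Z,\ell}\,g|\le C\|g\|_H .$$
*Moreover,*
$$|DQ_{Z,\ell}\,g(x)-Dg(x)A_{Z,\ell}(x)|\le C\ell\|g\|_H.\tag{4}$$

*Proof.* We omit the subscripts $Z,\ell$. Since $P1(x)=1$ and $\|1\|_{x,\ell}$ is a constant, Lemma 1 and (3) give $P1\ge\frac12$ on $B(x,c_0\ell)$ for small $c_0$. On this ball the quotient rule gives $\ell^i|D^iQu|\le C\|u\|_{x,\ell}$ for $i\le2$. The bounds on $R=x+Q(\mathrm{id}-x)$ follow from $\|\mathrm{id}-x\|_{x,\ell}=C\ell$.

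Let $q=g-g(x)-Dg(x)(\cdot-x)$. Then
$$Qg=g(x)+Dg(x)(R-x)+Qq,$$
so the other claims follow once we show $\|q\|_{x,\ell}\le C\ell^2\|g\|_H$.

Split $g=g_0+g_1$, where $\hat g_0$ is the restriction of $\hat g$ to $|\omega|\le1/\ell$. By scaling, $\|g_1(x+\ell\,\cdot)\|_H\le C\ell^\nu\|g\|_H$. By the Sobolev embedding, the value and gradient of $g_1(x+\ell\,\cdot)$ at $0$ obey the same bound. So $g_1$ contributes $O(\ell^\nu\|g\|_H)$ to $\|q\|_{x,\ell}$.

Every derivative of order $i\ge2$ of $s\mapsto g_0(x+\ell s)$ is bounded by
$$C\int_{|\omega|\le1/\ell}(\ell|\omega|)^i|\hat g|\,d\omega\le C\ell^2\int|\omega|^2|\hat g|\,d\omega\le C\ell^2\|g\|_H .$$
Its first-order Taylor remainder, together with the derivatives of that remainder up to order $\lceil\tau\rceil$, is therefore at most $C\ell^2\|g\|_H(1+|s|)^2$. Since $(1+|s|)^2/\rho$ is square integrable, the claim follows. $\blacksquare$

### C. Pullbacks between Two Scales

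The next lemma says that once a vector has passed through a fine scale, coarser scales leave it nearly unchanged, even after it has been transported by the dynamics.

**Lemma 3.** *Let $k\ge1$, and let $Z,Z'\subseteq\Omega$ be finite with $f^k(Z')\subseteq Z$. For $x\in Z'$ and $0<\ell'\le\ell\le1$,*
$$\big\|\big(I-A_{Z,\ell}(f^kx)\big)\,Df^k(x)\,A_{Z',\ell'}(x)\big\|\le C_k\,\ell'/\ell .$$

*Proof.* Put $y=f^kx$ and $e=(I-P_{Z,\ell})(\mathrm{id}-y)$. Then $e$ vanishes on $Z$ and $De(y)=I-A_{Z,\ell}(y)$. By Lemma 1, the function $w=e(y+\ell\,\cdot)/\ell$ satisfies $\|w/\rho\|_H\le C$.

Near $x$, the restriction of $f^k$ to $M$ extends to a diffeomorphism $\tilde f$ between open subsets of $\mathbb R^p$: straighten $M$ near $x$ and near $y$, and act as the identity on the normal coordinates. By compactness, finitely many such maps suffice for all $x\in\Omega$. Hence there is $r=r_k>0$ such that $\tilde f$ is injective on $B(x,2r)$, agrees with $f^k$ on $\Omega\cap B(x,2r)$, and has derivatives and inverse Jacobian bounded independently of $x$.

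Fix a cutoff $\chi$ supported in $B(0,r)$ and equal to $1$ near $0$. Set
$$\psi(s)=\big(\tilde f(x+\ell s)-y\big)/\ell,\qquad u=\chi\cdot(w\circ\psi).$$
On $B(0,2r)$ the map $\psi$ is injective, and its range, derivatives and inverse Jacobian are bounded uniformly in $x$ and $\ell$. The operator $v\mapsto\chi\cdot(v\circ\psi)$ is therefore uniformly bounded on $L^2$ and on $W^{\lceil\tau\rceil,2}$, and by interpolation on $H$. Only the values of $w$ on a fixed ball enter, so $\|u\|_H\le C_k$.

Since $f^k(Z')\subseteq Z$, the function $u$ vanishes on $Z''=(Z'-x)/\ell$, and its interpolant on $Z''$ is zero. Apply (4) to $u$ at the point $0$ and the scale $\ell'/\ell$. By scaling, $A_{Z'',\ell'/\ell}(0)=A_{Z',\ell'}(x)$, so
$$\|De(y)\,D\tilde f(x)\,A_{Z',\ell'}(x)\|\le C_k\ell'/\ell .$$
Finally, $\chi(\cdot-x)(\tilde f-f^k)$ vanishes on $Z'$, and (4) gives $\|(D\tilde f-Df^k)(x)A_{Z',\ell'}(x)\|\le C_k\ell'$. The two bounds prove the lemma. $\blacksquare$

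### D. Hyperbolic Attractors

We call $\Omega$ a *mixing hyperbolic attractor* if $f$ is a diffeomorphism near $\Omega$ in $M$, the set $\Omega$ is the maximal invariant set of a trapping neighborhood, there is a hyperbolic splitting $T_\Omega M=E^s\oplus E^u$, and $f|_\Omega$ is topologically mixing. Let $\mu$ be the SRB measure and $J^u=|\det Df|_{E^u}|$. We use the following classical facts [15]–[18].

- **(H1)** The bundle $E^u$ is continuous. Local unstable manifolds lie in $\Omega$, are tangent to $E^u$, and have uniform size and bounded curvature.
- **(H2)** There is $\delta_*>0$ such that two forward orbits in $\Omega$ that stay $\delta_*$-close converge to each other at a uniform exponential rate. Two-sided orbits that stay $\delta_*$-close coincide.
- **(H3)** For small $\delta$, every $\delta$-pseudo-orbit in $\Omega$ is within $C\delta$ of an orbit in $\Omega$.
- **(H4)** For Lipschitz $g$, the topological pressure $\mathcal P(t)$ of $tg-\log J^u$ is real analytic in $t$, with $\mathcal P(0)=0$ and $\mathcal P'(0)=\int g\,d\mu$.

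For the extended map, hyperbolicity gives $K\ge1$ and $\theta\in(0,1)$ with
$$\operatorname{dist}\big(Df^k(x)v,E^u_{f^kx}\big)\le K\theta^k\operatorname{dist}(v,E^u_x)\qquad(x\in\Omega,\ v\in\mathbb R^p).\tag{5}$$
By (H1) and Taylor's formula, $d(f^k(x+v))\le K\theta^k|v|+C_k|v|^2$. A suitable iterate therefore halves $d$ near $\Omega$, so $\Omega$ is exponentially attracting.

## III. APPROXIMATIONS OF THE DYNAMICS

We now prove the main results. Write $R_j$ and $A_j$ for the objects attached to the set $\Omega_{n-j}$ and the scale $2^{-j}$. By Lemma 2, on each ball $B(\xi,c_02^{-N})$ with $\xi\in\Omega_{n-N}$, the model $F$ is $C^2$ and
$$|DF|\le C,\qquad|D^2F|\le C2^N.\tag{6}$$
At the center of the ball,
$$F(\xi)=f(\xi),\qquad DF(\xi)=Df(\xi)\,\frac1N\sum_{j=1}^NA_j(\xi)+O(1/N).\tag{7}$$
If $h\le c_02^{-N-1}$, these balls cover $\Omega(c_02^{-N-1})$, and the one-step error satisfies
$$\varepsilon:=\sup_\Omega|F-f|\le Ch .$$
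We also write $\eta=(2^Nh)^{1/2}$.

Fix $x\in\Omega_{n-2N}$ and $1\le k\le N$. Put $x_i=f^ix$, which lies in $\Omega_{n-N}$ for $i\le N$. Let $j_0,\dots,j_{k-1}$ be independent and uniform on $\{1,\dots,N\}$. Call $i$ a *record* if $j_i>j_{i'}$ for all $i'<i$, so that $0$ is always a record. Let $Y_k$ be the number of records, and set
$$W_k=Df(x_{k-1})B_{k-1}\cdots Df(x_0)B_0,\qquad B_i=\begin{cases}A_{j_i}(x_i)&\text{if $i$ is a record,}\\ I&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For every $x\in\Omega_{n-2N}$, $1\le k\le N$ and $\kappa\ge1$,*
$$\|DF^k(x)-\mathbb E\,W_k\|\le C_k/N,\qquad\mathbb E\,\kappa^{Y_k}\le\kappa\,k^{\kappa-1}.\tag{8}$$
*In particular, suppose that $\|Df^i\|\le K\lambda^i$ on $\Omega$ for all $i\ge0$. Then, with $\kappa=KC_0$,*
$$\|DF^k(x)\|\le\kappa k^{\kappa-1}\lambda^k+C_k/N.$$

*Proof.* By (7), the chain rule and independence,
$$DF^k(x)=\mathbb E\big[Df(x_{k-1})A_{j_{k-1}}(x_{k-1})\cdots Df(x_0)A_{j_0}(x_0)\big]+O_k(1/N).$$
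We delete the factors $A_{j_i}(x_i)$ at non-records, in increasing order of $i$. When $i$ is reached, let $i'<i$ be the most recent record, and put $\Delta=j_{i'}-j_i\ge0$. The factors between them have been deleted, so the product contains the block
$$A_{j_i}(x_i)\,Df^{i-i'}(x_{i'})\,A_{j_{i'}}(x_{i'}).$$
If $\Delta\ge k$, then $f^{i-i'}(\Omega_{n-j_{i'}})\subseteq\Omega_{n-j_i}$. By Lemma 3, the deletion changes the product by at most $C_k2^{-\Delta}$. If $\Delta<k$, the same bound holds with a larger $C_k$, because all factors are bounded. The total change is at most $C_k\sum_{i'<i}2^{-|j_i-j_{i'}|}$, and each term of this sum has expectation at most $3/N$. This proves the first bound.

Write $j_i=\lceil Nu_i\rceil$ with the $u_i$ independent and uniform on $(0,1)$. Every record of $(j_i)$ is a record of $(u_i)$. By Rényi's theorem [19], the record events of $(u_i)$ are independent and have probabilities $1/(i+1)$. Hence
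$$\mathbb E\,\kappa^{Y_k}\le\prod_{i=1}^k\Big(1+\frac{\kappa-1}{i}\Big)\le\kappa\,k^{\kappa-1}.$$
For the last claim, $W_k$ is a product of $Y_k$ blocks $Df^i\cdot A$ whose lengths sum to $k$. Thus $\|W_k\|\le(KC_0)^{Y_k}\lambda^k$. $\blacksquare$

The next theorem converts this linear statement into a bound for all time. The distance to $\Omega$ is not convex, so it cannot be estimated term by term inside the expectation. Instead we show that model orbits are pseudo-orbits of $f$ whose jumps decay.

**Theorem 2.** *Suppose that $\Omega$ is exponentially attracting. There are $N_0$, $c>0$, $C$ and $\vartheta<1$ such that the following holds whenever $N\ge N_0$ and $h\le c2^{-N}$. For every $z\in\Omega(c2^{-N})$, all iterates $F^kz$ are defined and*
$$d(F^kz)\le C\big(\vartheta^kd(z)+\varepsilon\big),\qquad\text{where }\varepsilon\le Ch.$$

*Proof.* Since $d(\pi z)\le2d(z)$, the bound (2) holds for all $z\in\mathbb R^p$ near $\Omega$ after doubling $K$. Put $C_1=1+C_0$ and $\kappa=1+C_1K$. An integer $m$ will be fixed in Step 3. We assume that $N\ge m$ and that $\eta$ is small in terms of $m$.

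*Step 1: the distortion acts only on contracted directions.* Let $y\in\Omega$, $0\le i\le m$, and $f^iy\in\Omega_{n-N}$. We claim that for each $j$,
$$\|(I-A_j(f^iy))Df^i(y)\|\le C_1K\theta^i+C_m\eta.\tag{9}$$
Let $e=\mathrm{id}-R_j$, let $v$ be a unit vector, and put $t=\eta2^{-N}$ and $z=f^i(y+tv)$. The map $e$ vanishes on $\Omega_{n-N}$ and is $C_1$-Lipschitz on the balls in (6). Therefore
$$|e(z)|\le C_1(d(z)+h)\le C_1(K\theta^it+h).$$
Taylor's formula at $f^iy$ gives
$$e(z)=t\,(I-A_j(f^iy))Df^i(y)v+O_m(2^Nt^2).$$
Dividing by $t$ and using $h/t=2^Nt=\eta$ proves (9).

*Step 2: the linearized jumps decay.* Let $x\in\Omega_{n-2N}$ and $1\le k\le m$. In $(I-A_j(x_k))W_k$, write each record factor $B_i$ as $I-(I-B_i)$ and expand. A term in which $r$ factors $I-B_i$ are chosen is a product of $r+1$ blocks of the form (9), whose lengths sum to $k$. Summing over the terms gives
$$\|(I-A_j(x_k))W_k\|\le C_1K\,\kappa^{Y_k}\theta^k+C_m\eta .$$
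Take expectations, average over $j$, and use (7) and (8). This yields
$$\|(DF-Df)(x_k)\,DF^k(x)\|\le C(k+1)^\kappa\theta^k+C_m(\eta+1/N),\tag{10}$$
with $C$ independent of $m$. The bound also holds for $k=0$.

*Step 3: the nonlinear estimate.* Let $\gamma>0$ be small in terms of $m$, and suppose that $h,d(z)\le\gamma2^{-N}$. Choose $y\in\Omega$ nearest to $z$, and $x\in\Omega_{n-2N}$ within $h$ of $y$. Put
$$z_k=F^kz,\qquad v_k=z_k-f^ky,\qquad r_k=F(z_k)-f(z_k).$$
By induction and (6), for $k\le m$ both $z_k$ and $f^ky$ lie within $C_m\gamma2^{-N}\le c_02^{-N}$ of $x_k$. Hence
$$v_{k+1}=DF(x_k)v_k+O_m(\gamma|v_k|+\varepsilon),$$
$$r_k=(DF-Df)(x_k)v_k+O_m(\gamma|v_k|+\varepsilon).$$
The first relation gives $v_k=DF^k(x)v_0+O_m(\gamma d(z)+\varepsilon)$. Since $\eta\le\sqrt\gamma$, the second relation and (10) give
$$|r_k|\le\big[C(k+1)^\kappa\theta^k+C_m(\sqrt\gamma+1/N)\big]d(z)+C_m\varepsilon.\tag{11}$$

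Fix $b$ with $K\theta^b\le\frac12$. By (2) and the Lipschitz continuity of $f$,
$$d(z_{k+b})\le\tfrac12d(z_k)+C\sum_{i=k}^{k+b-1}|r_i|.$$
If $m$ is a multiple of $b$, it follows that
$$d(z_m)\le2^{-m/b}d(z)+C\sum_{k<m}2^{-(m-k)/b}|r_k|,$$
again with $C$ independent of $m$.

The sum $\sum_{k<m}2^{-(m-k)/b}(k+1)^\kappa\theta^k$ tends to zero as $m\to\infty$. By (11), we can therefore fix $m$, and then $N_0$ and $\gamma$, so that
$$d(F^mz)\le\tfrac12d(z)+C\varepsilon,\qquad d(F^kz)\le C(d(z)+\varepsilon)\quad(k\le m).$$
Finally, choose $c\le\gamma$ so small that $h\le c2^{-N}$ implies $C\varepsilon\le\frac12\gamma2^{-N}$. Then $F^m$ maps $\Omega(\gamma2^{-N})$ into itself, and iteration completes the proof. $\blacksquare$

On a manifold, this turns the one-step rate for extrinsic interpolation into a rate that holds for all time.

**Corollary 1.** *Let $\Omega=M$ be a compact connected manifold without boundary, and fix $N\ge N_0$. For all small $h$, all $x\in M$ and all $k\ge0$,*
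$$d(F^kx)\le C_Nh^\nu .$$
*If in addition $\sup_k\|Df^k\|<\infty$ on $M$, as for a map smoothly conjugate to a torus rotation, then $|F^kx-f^kx|\le C_N\,k\,h^\nu$.*

*Proof.* For a fixed length scale and small $h$, the uniform interpolation error on $M$ of a function in $H$ is $O(h^{\tau-p/2})=O(h^\nu)$ [20]. Applying this to $f$ and to a cutoff of $1$ gives $\varepsilon\le C_Nh^\nu$. Theorem 2 now gives the first claim. The points $\pi F^kx$ form a $C\varepsilon$-pseudo-orbit of $f$ in $M$. If the iterates of $f$ are uniformly Lipschitz, summing the $k$ errors gives the second claim. $\blacksquare$

The last theorem describes what the model does inside the neighborhood that traps it. Its proof combines Theorem 1 with the classical fixed point argument for structural stability [16], a volume lemma in the manner of [15], and a large deviation argument in the manner of [21].

**Theorem 3.** *Let $\Omega$ be a mixing hyperbolic attractor with SRB measure $\mu$. There are $N_0$, $c_1>c_2>0$ and $C$ such that the following holds whenever $N\ge N_0$ and $h\le c_22^{-N}$. Put $V=\Omega(c_12^{-N})$.*

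*(a) There is a continuous map $\Theta:\Omega\to V$ with $F\circ\Theta=\Theta\circ f$ and $|\Theta-\mathrm{id}|\le C\varepsilon$. The map $x\mapsto(\Theta(f^kx))_{k\in\mathbb Z}$ is a homeomorphism from $\Omega$ onto the space of two-sided $F$-orbits in $V$, and it conjugates $f$ to the shift. Every forward $F$-orbit that starts in $V$ converges to the set $\Theta(\Omega)$.*

*(b) For every Lipschitz $g:\mathbb R^p\to\mathbb R$ and Lebesgue almost every $z\in V$,*
$$\limsup_{k\to\infty}\Big|\frac1k\sum_{i<k}g(F^iz)-\int g\,d\mu\Big|\le C_g\,(2^Nh)^{1/4}.$$

*Proof.* The constants are chosen in the order $m$, $N_0$, $c_3$, $c_1$, $c_2$, and so that Theorem 2 applies on $V$. Note that $\eta\le\sqrt{c_2}$. Let $\Pi_x$ be the orthogonal projection onto $E^u_x$.

*Step 1: hyperbolicity of the model.* Let $e$ be either $F-f$ or $\mathrm{id}-R_j$. On $\Omega$ we have $|e|\le Ch$, $|De|\le C$ and $|D^2e|\le C2^N$. Apply Taylor's formula along a curve of length $t=\eta2^{-N}$ in an unstable manifold, which lies in $\Omega$ by (H1). This gives
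$$\|De(x)\Pi_x\|\le C(h/t+2^Nt)\le C\eta\qquad(x\in\Omega).\tag{12}$$
Define
$$L(x)=DF(x)+(Df-DF)(x)\Pi_x,\qquad L^{(m)}(x)=L(f^{m-1}x)\cdots L(x).$$
Then $L=Df$ on $E^u$, and $\|L-DF\|\le C\eta$ on $\Omega$.

Let $x\in\Omega_{n-2N}$. In $W_m$, replace each record factor $A$ by $A+(I-A)\Pi$. By (12), this changes $W_m$ by $O_m(\eta)$. Each new factor fixes $E^u$ and has norm at most $C_0$ on $\mathbb R^p/E^u$. With $\kappa=KC_0$, the bounds (5) and (8) give
$$\|(I-\Pi_{f^mx})DF^m(x)\|\le\kappa m^{\kappa-1}\theta^m+C_m(\eta+1/N).$$
Any $y\in\Omega$ is within $h$ of such an $x$, and then $\|L^{(m)}(y)-DF^m(x)\|\le C_m\eta$ by (6). Also, $\Pi$ is uniformly continuous. We can thus fix $m$ so that, for large $N_0$ and small $c_2$,
$$\|(I-\Pi_{f^my})L^{(m)}(y)\|\le\tfrac13,\qquad|Df^m(y)w|\ge2|w|\tag{13}$$
for all $y\in\Omega$ and $w\in E^u_y$.

*Step 2: proof of (a).* Fix an orbit $(x_k)_{k\in\mathbb Z}$ in $\Omega$, and define $(\mathcal L\zeta)_{k+1}=L(x_k)\zeta_k$ on $\ell^\infty(\mathbb Z,\mathbb R^p)$. This operator is block triangular with respect to $E^u\oplus(E^u)^\perp$. By (13), the first diagonal block is invertible and its $(-m)$th power has norm at most $\frac12$. The $m$th power of the second block has norm at most $\frac13$. Hence $I-\mathcal L$ has a uniformly bounded inverse.

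The sequence $x_k+\zeta_k$ is an $F$-orbit exactly when
$$((I-\mathcal L)\zeta)_{k+1}=F(x_k+\zeta_k)-x_{k+1}-L(x_k)\zeta_k .$$
The right side has norm at most $\varepsilon$ at $\zeta=0$. On the ball $\|\zeta\|\le c_32^{-N}$ its Lipschitz constant is at most $C(\eta+c_3)$. For small $c_3$ and $c_2$, the contraction principle gives a unique solution in this ball, and $\|\zeta\|\le C\varepsilon$. Put $\Theta(x_0)=x_0+\zeta_0$. Uniqueness gives $F\circ\Theta=\Theta\circ f$. It also shows that the graph of $\Theta$ is closed, so $\Theta$ is continuous.

By Theorem 2, a two-sided $F$-orbit in $V$ lies in $\Omega(C\varepsilon)$. Its nearest points in $\Omega$ form an $O(\varepsilon)$-pseudo-orbit of $f$. By (H3) it is within $O(\varepsilon)$ of an orbit $(f^kx)$ in $\Omega$, and by uniqueness it equals $(\Theta(f^kx))$. By (H2) the point $x$ is unique. The orbit map is thus a continuous bijection on a compact space, and so a homeomorphism.

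Finally, the $\omega$-limit set of any $z\in V$ lies in $\Omega(C\varepsilon)\subseteq V$ and is a union of two-sided orbits. It is therefore contained in $\Theta(\Omega)$.

*Step 3: a volume bound.* For $x\in\Omega$ and radii $\delta_i\le c_32^{-N}$, let
$$S=\{z:\ |F^{mi}z-f^{mi}x|\le\delta_i\ \text{ for }0\le i\le k\}.$$
We claim that
$$\operatorname{Leb}(S)\le C\exp\Big(C\sum_{i<k}(\eta+2^N\delta_i)\Big)\prod_{i<mk}J^u(f^ix)^{-1}.\tag{14}$$
On $B(f^{mi}x,\delta_i)$, the matrix $DF^m$ differs from $L^{(m)}(f^{mi}x)$ by at most $t_i=C(\eta+2^N\delta_i)$. The $t_i$ are uniformly small when $c_3$ and $c_2$ are small.

Take $z,z'\in S$ with $z-z'\in E^u_x$. Split $w_i=F^{mi}z-F^{mi}z'$ as $w_i^u+w_i^\perp$ using $\Pi_{f^{mi}x}$. Define $\beta_0=0$ and $\beta_{i+1}=\beta_i/3+2t_i$. Then $\beta_i\le3\max_{i'}t_{i'}$ and $\sum_{i<k}\beta_i\le3\sum_{i<k}t_i$. We show by induction that
$$|w_i^\perp|\le\beta_i|w_i^u|,\qquad|w^u_{i+1}-Df^m(f^{mi}x)w_i^u|\le C(\beta_i+t_i)|w^u_i|.\tag{15}$$
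The first inequality implies the second by the mean value theorem. The second, with (13), gives $|w_{i+1}^u|\ge|w_i^u|$. Also by (13), $|w_{i+1}^\perp|\le(\beta_i/3+2t_i)|w_i^u|$, which gives the first inequality at $i+1$.

Let $S'$ be the intersection of $S$ with an affine plane parallel to $E^u_x$. By (15), the maps $a_i(z)=\Pi_{f^{mi}x}(F^{mi}z-f^{mi}x)$ are injective on $S'$. Moreover, the map
$$a_i(z)\mapsto(Df^m|_{E^u})^{-1}a_{i+1}(z)$$
multiplies distances by at least $1-C(\beta_i+t_i)\ge\frac12$. Therefore
$$\operatorname{vol}a_{i+1}(S')\ge e^{-C(\beta_i+t_i)}\,\big|\det Df^m(f^{mi}x)|_{E^u}\big|\,\operatorname{vol}a_i(S').$$
The set $a_k(S')$ lies in the unit ball, and $a_0$ is an isometry on $S'$. Multiplying these inequalities and integrating over the planes proves (14).

*Step 4: proof of (b).* Let $z\in V$. By Theorem 2 and (H3), its forward orbit stays within $Cc_12^{-N}\le\frac12c_32^{-N}$ of the orbit of some $y\in\Omega$. After a time independent of $z$, it lies in $\Omega(Ch)$, and by (H3) it then stays within $O(h)$ of a second orbit in $\Omega$. By (H2) these two true orbits converge to each other at a uniform rate. Hence there is $k_1$, independent of $z$, such that $|F^iz-f^iy|\le Ch$ for all $i\ge mk_1$.

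Let $\mathcal E_k\subseteq\Omega$ be a maximal $h$-separated set for the metric $\max_{0\le i\le mk}|f^ix-f^ix'|$. Then $V$ is covered by the sets $S$ of Step 3 with $x\in\mathcal E_k$, where $\delta_i=c_32^{-N}$ for $i<k_1$ and $\delta_i=Ch$ for $i\ge k_1$.

Assume that $\int g\,d\mu=0$. On each such set, the sums $\sum_{i<mk}g(F^iz)$ and $\sum_{i<mk}g(f^ix)$ differ by at most $C_ghk+O(1)$, where $O(1)$ is independent of $k$. Since $h\le2^Nh\le\eta$, the bound (14) gives, for $|t|\le1$,
$$\int_V e^{\,t\sum_{i<mk}g(F^iz)}\,dz\le e^{C_g\eta k+O(1)}\sum_{x\in\mathcal E_k}e^{\sum_{i<mk}(tg-\log J^u)(f^ix)} .$$
By the definition of pressure, the last sum is at most $e^{mk(\mathcal P(t)+o(1))}$. By (H4), $\mathcal P(t)\le C_gt^2$. For $t=\pm\sqrt\eta$ and large $k$, the integral is therefore at most $e^{C'_g\eta mk}$.

Markov's inequality now shows that the set of $z\in V$ with
$$\Big|\sum_{i<mk}g(F^iz)\Big|>(C'_g+1)\sqrt\eta\,mk$$
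has measure at most $2e^{-\eta mk}$. The Borel–Cantelli lemma proves (b) along multiples of $m$. This suffices because the orbits are bounded. $\blacksquare$

The value of $N_0$ need not be known. If the fill distance decays like some negative power of $n$, then $N=\lceil\sqrt{\log n}\,\rceil$ meets the conditions on $N$ and $h$ in Theorems 2 and 3 for all large $n$.

## IV. EXAMPLES

### A. Instability of Single-Scale Approximations

Let $\Omega=\{c+e^{i\phi}\}\subset\mathbb C$ with $c\ge0$. Along a dense orbit, the interpolants of $e^{ik\phi}$ converge in the native space to the minimum norm extension. By symmetry, the value of this extension at $c+re^{i\phi}$ is $s_k(r)e^{ik\phi}$, where
$$s_k(r)=\frac{\lambda_k(r)}{\lambda_k(1)},\qquad\lambda_k(r)=\int_0^{2\pi}\Phi\Big(\frac{r-e^{it}}{\ell}\Big)\cos kt\,dt .$$
Because $\Phi$ is strictly decreasing in the radius, $s_0'(1)<0$.

First let $f$ be an irrational rotation of this circle through an angle $\alpha$. The unnormalized models $P_{\Omega_n,\ell}f$ converge to $c\,s_0(r)+s_1(r)e^{i(\phi+\alpha)}$. The radial multiplier of this map on $\Omega$ is
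$$s_1'(1)+c\,s_0'(1)\cos(\phi+\alpha).$$
For large $c$, the mean logarithm of its modulus is $\log(c|s_0'(1)|/2)>0$. Thus, at every length scale, a shift of the origin gives the limiting model of a rigid rotation a positive Lyapunov exponent.

Normalization alone does not always suffice. Take $c=0$, $\nu=5/2$, and the doubling map $f(e^{i\phi})=e^{2i\phi}$. The limiting normalized model has radial multiplier $s_2'(1)-s_0'(1)$. Since $\Phi(x)$ is proportional to $1-|x|^2/6+|x|^4/24+O(|x|^5)$, this multiplier tends to $2$ as $\ell\to\infty$.

Corollary 1 applies to both systems. For fixed large $N$ and small $h$, orbits of (1) that start on the circle remain within $O(h^\nu)$ of it forever.

### B. A Hyperbolic Attractor with a Singular Point

Let $f_0$ be an Anosov diffeomorphism of $\mathbb T^2$ that has the form $(u,s)\mapsto(\lambda u,\lambda's)$ near a fixed point, with $0<\lambda'<1<\lambda$ and $\lambda\lambda'<1$. Let $\iota:\mathbb T^2\to\mathbb R^q$ be smooth, injective, an immersion away from that point, and equal to $(u,us,s^2,s^3,0,\dots,0)$ near it. The induced map on $\Sigma=\iota(\mathbb T^2)$ agrees near $0$ with
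$$\Lambda=\operatorname{diag}(\lambda,\lambda\lambda',\lambda'^2,\lambda'^3,0,\dots,0).$$
Away from $0$, extend the induced map by normal projection onto $\Sigma$, and patch this extension to $\Lambda$ with a cutoff near $0$. This gives a smooth extension $G$. The inverse map has a smooth extension $\tilde G$ in the same way.

Modulo the unstable line, all Lyapunov exponents of $DG$ are negative for every ergodic measure on $\Sigma$. At $0$ this is read off from $\Lambda$. For any other measure, the tangential exponent is the stable exponent of $f_0$, and the action on the normal quotient vanishes whenever the orbit leaves the support of the cutoff. The contraction modulo the unstable line is therefore uniform [22]. For small $\beta\ne0$ it persists for the diffeomorphism
$$f(z,w)=\big(G(z)+\beta w,\ z-\tilde G(G(z)+\beta w)\big)$$
of $\mathbb R^{2q}$. Hence $\Omega=\Sigma\times\{0\}$ is a mixing hyperbolic attractor of $f$.

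This attractor is a smooth surface except at one point, where its limiting secants span four dimensions. The directions in which the data determine $Df$ thus do not form a vector bundle, and an argument based on a fixed splitting into tangent and normal directions is not available. Theorem 3 applies without change.

## V. CONCLUSIONS AND FUTURE WORK

For smooth, locally invertible systems, the extrinsic approximation (1) turns one noise-free, sufficiently dense trajectory into a model with guarantees over an infinite horizon. Every exponentially attracting limiting set attracts nearby model orbits up to the one-step error. Every mixing hyperbolic attractor is reproduced in its orbit structure and, up to an explicit error, in its statistics.

Several questions remain. The threshold $N_0$ from the proof is probably far from optimal, and we do not know whether one sufficiently small scale would suffice on every such set. The map $\Theta$ is not claimed to be injective, and the exponent $1/4$ is not claimed to be sharp. Noisy samples and attractors that fail (2) are not covered.
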